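# Homogeneous Fractional Allocations Are Exactly Optimal for Large Demands when Machines Can Be Switched Off, Unless the Failure Probability Is 1/3, 1/2 or 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of a Cloud service onto identical machines that fail independently. Loads may be fractional, and the provider chooses how many machines to switch on. A running machine consumes a positive static energy plus its load raised to a power $\alpha\ge2$. The surviving load must meet the demand, except with a fixed probability smaller than $1/2$. Beaumont, Duchon and Renaud-Goud proved that homogeneous allocations are asymptotically optimal, and observed that they can be beaten on a given set of machines.

We ask whether they can still be beaten when the number of machines is free. The answer depends on the arithmetic of the machine failure probability. If it is not $1/3$, $1/2$ or $2/3$, then for all sufficiently large demands every optimal allocation is exactly homogeneous. For the three remaining values, the same holds when the reliability requirement is stricter than an explicit threshold. When it is looser, no homogeneous allocation is optimal for a set of demands of positive density, and we compute this density. The proofs do not say how large the demand must be.

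## 1 Introduction

### 1.1 Reliability, Energy and Heterogeneous Allocations

A provider who promises that a service will survive machine failures has to over-provision it, and pays for this in energy. Beaumont, Duchon and Renaud-Goud [3] introduced two versions of the resulting problem. In Min-Energy-No-Shutdown the running machines are given, and in Min-Energy their number is part of the solution. On $n$ machines, they proved that equal fractional loads are within a factor $1+O(n^{-1/2})$ of the optimum. They also gave an instance where unequal loads do better. Since evaluating the reliability of an arbitrary allocation is already a hard counting problem [4], they concentrated on approximation algorithms and heuristics.

The closest problem elsewhere is distributed storage allocation, which corresponds to $\alpha=1$ and no static energy. There too, unequal shares can be optimal. Leong, Dimakis and Ho [13] proved asymptotic optimality of maximal spreading in the high-reliability regime. Alon et al. [2] related a variant to fractional matchings in hypergraphs, and Daskalakis et al. [7] gave an additive approximation scheme. We know of no earlier description of the exact optima of Min-Energy.

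In this paper, we show that for large demands the freedom to switch machines off removes the whole advantage of unequal loads, with three exceptional failure probabilities.

The exceptions come from the Manickam–Miklós–Singhi problem: given $n$ reals with zero sum, how few of their $h$-subsets can have a nonnegative sum? Wen and Lv [15] proved that the proportion is at least $h/n$ when $n\ge4h$, and slightly beyond this range for large $h$. Bier and Manickam [5] showed that this bound fails near $n=3h$. For independent sampling with positive weights, Alon, Emek, Feldman and Tennenholtz [1] introduced a random colouring argument. In that setting, the sharp constants $1/b$ at rate $1/b$, for $b\ge4$, and $7/27$ at rate $1/3$ follow from Fokkink, Meester and Pelekis [9], and Liu [14] treats all rates up to $1/3$.

Our Lemma 6 is a variant of these results, and several of its cases follow from [15]. We prove it directly because we also need signed weights and sampling without replacement at rates $1/3$ and $2/3$.

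### 1.2 Notations and Results

Machines fail independently with probability $q=\mathrm{Fail}\in(0,1)$. We put $p=1-q$ and denote by $X_j$ the indicator that machine $j$ survives. An *allocation* consists of a number $n$ of running machines and real loads $A_1,\dots,A_n\ge0$. It is *valid* if
$$\mathbb P\Big(\sum_j A_jX_j<\mathrm{Dem}\Big)\le \mathrm{Rel}.$$
It is *homogeneous* if all its loads are equal, and *heterogeneous* otherwise. We study the following problem from [3].

> **Fractional Min-Energy.** Find a valid allocation that minimizes $nE_{\rm stat}+\sum_j A_j^\alpha$.

A minimum exists, since valid allocations form a closed set for each $n$ and the energy is coercive.

Throughout, $q$, $\alpha\ge2$, $E_{\rm stat}>0$ and $\mathrm{Rel}\in(0,1/2)$ are fixed, and implicit constants may depend on them. We put $z=\Phi^{-1}(1-\mathrm{Rel})>0$, where $\Phi$ is the standard normal distribution function.

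**Theorem 1.** *If $\mathrm{Fail}\notin\{1/3,1/2,2/3\}$, then for all sufficiently large $\mathrm{Dem}$, every optimal solution of fractional Min-Energy is homogeneous.*

**Theorem 2.** *For $\mathrm{Fail}=1/3$, $1/2$ and $2/3$ respectively, let*
$$\Delta=\frac29-\frac z{\sqrt{2(\alpha-1)}},\qquad \Delta=\frac12-\frac z{\sqrt{2(\alpha-1)}},\qquad \Delta=\frac19-\frac z{\sqrt{\alpha-1}}.$$
*If $\Delta<0$, the conclusion of Theorem 1 holds. If $\Delta\ge0$, the integer demands for which no homogeneous allocation is optimal have natural density $\Delta$. So do those for which some heterogeneous allocation is optimal.*

In particular, if $2\le\alpha\le3$ and $\mathrm{Rel}\le0.15$, the conclusion of Theorem 1 holds for every failure probability. On the other hand, if $\alpha=2$, $\mathrm{Fail}=1/2$ and $\mathrm{Rel}=0.4$, about 32% of all demands require unequal loads.

In the proofs, we measure loads in units of $\lambda=(E_{\rm stat}/(\alpha-1))^{1/\alpha}$ and energy in units of $\lambda^\alpha$. The static energy becomes $\alpha-1$, and the demand becomes $D=\mathrm{Dem}/\lambda$.

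We put no bound on $n$. Optimal solutions turn out to use $n\sim D/p$ machines, so both theorems also hold on a platform of at least $(1+\eta)D/p$ machines, for any fixed $\eta>0$.

### 1.3 Methodology

A homogeneous allocation succeeds when an integer number of machines survives. It is therefore usually a little more reliable than required. This slack can be converted into energy in two ways: by making the loads unequal, or by changing the number of machines.

For the lower bound on the energy, we limit what the first method can gain. When $p=a/b$, the bound is the slack rounded down to a multiple of $1/b$, minus a penalty for dispersion. For the upper bound, we show that the second method achieves the same rounded gain with no penalty.

The comparison leaves only almost homogeneous allocations whose slack is below $1/b$. Whether these can gain anything is a question about nonnegative subset sums. They cannot when $b\ge4$ or when $p$ is irrational.

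### 1.4 Motivating examples

The example of [3] has $\mathrm{Dem}=20$, $\mathrm{Rel}=4.5\cdot10^{-6}$, $\mathrm{Fail}=0.1$ and ten machines. For $\alpha=2$, the loads $(10,10,5,\dots,5)$ have dynamic energy $400$, whereas ten equal loads need $4000/9$. Now switch one machine off and put $20/3$ on each of the other nine. Fewer than three of them survive with probability $2.998\cdot10^{-6}$, so this allocation is valid. Its dynamic energy is also $400$, and it saves the static energy of one machine.

For small demands, heterogeneity can win even with shutdown. Take $\mathrm{Dem}=7$, $\mathrm{Rel}=0.15$, $\mathrm{Fail}=0.1$, $\alpha=2$ and $E_{\rm stat}=8$. The loads $(3,2,2,2)$ fail with probability $0.1252$ and consume $53$. A single machine consumes $57$. A homogeneous allocation on $n\ge2$ machines must tolerate a failure, so it consumes at least $8n+49n/(n-1)^2>53$. Thus Theorem 1 needs its assumption on the demand.

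### 1.5 Outline of the Paper

Section 2 treats a given number of machines. Section 3 lets this number vary and proves Theorem 1. Section 4 proves Theorem 2. Section 5 derives an algorithm and the optimal energy up to an additive $o(1)$.

## 2 Fractional Min-Energy-No-Shutdown

### 2.1 Upper bound – *Homogeneous*

Let $N\sim\mathrm{Bin}(n,p)$ be the number of surviving machines, and let $\pi(j)=\mathbb P(N=j)$. Define the *quorum* and the *slack* by
$$k_n=\max\{k:\mathbb P(N<k)\le\mathrm{Rel}\},\qquad \delta_n=\frac{\mathrm{Rel}-\mathbb P(N<k_n)}{\pi(k_n)}\in[0,1).$$
We often write $k$ for $k_n$. When $k_n\ge1$, the best homogeneous allocation on $n$ machines has loads $D/k_n$. Its energy is $H(n,k_n)$, where
$$H(n,\kappa)=n\big(\alpha-1+(D/\kappa)^\alpha\big).$$

The linear interpolation of $j\mapsto\mathbb P(N<j)$ takes the value $\mathrm{Rel}$ at $\gamma_n=k_n+\delta_n$. By the Edgeworth expansion for lattice variables [8, XVI.4], its value at $pn+\frac12+y\sqrt{pqn}$ is
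$$\Phi(y)+\frac{q-p}{6\sqrt{pqn}}(1-y^2)\Phi'(y)+o(n^{-1/2}),$$
uniformly in $y$. Inverting, we obtain
$$\gamma_n=pn-\zeta\sqrt{pn}+c+o(1),\qquad \zeta=z\sqrt q,\quad c=\frac12+\frac{(q-p)(z^2-1)}6. \tag{1}$$
For large $n$ we thus have $k+1<pn$, so $\pi$ is nondecreasing on $\{0,\dots,k+1\}$. Moreover, $\pi(k+i)/\pi(k)\to1$ for every fixed integer $i$.

A large enough slack can always be used to improve on the homogeneous allocation.

**Lemma 1.** *Fix integers $1\le a\le b$ with $a/b\ge p$. Let $n\to\infty$ along a sequence with $\liminf\delta_n>\mathbb P(\mathrm{Bin}(b,p)<a)$. Then for large $n$, some valid allocation on $n$ machines consumes less than $H(n,k_n)$.*

*Proof.* Let $0<\eta\le1/a$. Give the load $(1+\eta)D/(k+a\eta)$ to $b$ special machines, and $D/(k+a\eta)$ to the others. Any $k+1$ survivors meet the demand. So do any $k$ survivors that include at least $a$ special machines. The failure probability is therefore at most
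$$\mathbb P(N<k)+\pi(k)\big(\mathbb P(\mathrm{Bin}(b,p)<a)+o(1)\big)\le\mathrm{Rel},$$
whatever the choice of $\eta$. The dynamic energy is $D^\alpha\big(n-b+b(1+\eta)^\alpha\big)/(k+a\eta)^\alpha$. Its logarithmic derivative at $\eta=0$ is $\alpha(b/n-a/k)$, which is negative because $k<pn$. ∎

By (1) and the criteria of Fejér and van der Corput [12], $\delta_n$ is equidistributed in $[0,1)$. Taking $a=b=1$, we see that without shutdown, homogeneous allocations are beaten for a set of values of $n$ of lower density at least $p$. Hence Theorem 1 depends on the freedom to choose $n$.

### 2.2 Lower bound

Consider a valid allocation with mean load $\bar A$, and define
$$u_j=\frac{A_j}{\bar A}-1,\qquad t_n=\frac D{\bar A}-k_n,\qquad \kappa=D\Big(\frac1n\sum_jA_j^\alpha\Big)^{-1/\alpha}.$$
Then $\sum_j u_j=0$, and the energy is exactly $H(n,\kappa)$. The allocation is at least as good as the homogeneous one if and only if $\kappa\ge k_n$. We write $\|u\|$ for the Euclidean norm.

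**Lemma 2.** *As $n\to\infty$, valid allocations with $\kappa\ge k_n$ satisfy $\|u\|=O(1)$, $0\le t_n=O(1)$ and*
$$0\le\kappa-k_n\le t_n-\tfrac p2\|u\|^2+o(1). \tag{2}$$
*If such an allocation is heterogeneous, then $t_n>0$.*

*Proof.* Put $\tau=k+t_n$ and $r=(1+\|u\|^2/n)^{1/2}$. Since $\alpha\ge2$, the power mean inequality gives $k\le\kappa\le\tau/r$. Hence $t_n\ge k(r-1)\ge0$, and $t_n>0$ if $u\ne0$.

The variable $Z=\sum_j(1+u_j)X_j$ has mean $pn$ and standard deviation $s=r\sqrt{pqn}$. Validity means $\mathbb P(Z<\tau)\le\mathrm{Rel}<1/2$. Cantelli's inequality then gives $kr\le\tau\le pn+s$. By (1), $r=1+O(n^{-1/2})$, that is, $\|u\|^2=O(\sqrt n)$.

All weights in $Z$ are at most $1+\|u\|$. The Berry–Esseen theorem therefore gives
$$\Phi\Big(\frac{\tau-pn}s\Big)\le\mathrm{Rel}+O\Big(\frac{1+\|u\|}{\sqrt n}\Big),$$
and the error term tends to zero. It follows that $\tau\le pn-zs+O(1+\|u\|)$. Since $s\ge\sqrt{pqn}$, we get $t_n=O(1+\|u\|)$.

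On the other hand, $t_n\ge k(r-1)\ge p\|u\|^2/3$ for large $n$. So $\|u\|$ and $t_n$ are both bounded. Expanding $\tau/r$ gives (2). ∎

To go further, we condition on the number of survivors. Let $u\in\mathbb R^n$ have zero sum, and write $u(S)=\sum_{i\in S}u_i$. Order the machines uniformly at random, let $S_j$ be the set of the first $j$, and put $Y_j=u(S_j)$. Then $\mathbb EY_j=0$, and with $d=|i-j|$,
$$\mathbb E(Y_i-Y_j)^2=\frac{d(n-d)}{n(n-1)}\|u\|^2\le\frac dn\|u\|^2. \tag{3}$$
In particular $\mathbb EY_j^2\le\|u\|^2$. We denote convergence in law by $\Rightarrow$.

**Lemma 3.** *Suppose that $n\to\infty$, $\|u\|=O(1)$, $h/n\to a/b\in(0,1)$ and $Y_h\Rightarrow Y$. Then there are $b$ random variables, each distributed as $Y$, whose sum is zero.*

*Proof.* Cut the random order into $b$ blocks whose sizes differ by at most one. Consider the $b$ unions of $a$ cyclically consecutive blocks. Their $u$-sums add up to zero. Each union is a uniform random set of size $an/b+O(1)$, so by (3) its sum converges in law to $Y$. Take a subsequential limit of the joint law. ∎

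For $\delta\in[0,1]$, define
$$g(\delta)=\begin{cases}\lfloor b\delta\rfloor/b&\text{if }p=a/b\text{ in lowest terms},\\ \delta&\text{if }p\text{ is irrational.}\end{cases}$$

**Lemma 4.** *Consider a sequence of allocations as in Lemma 2, with $\delta_n\to\delta$, $t_n\to t$ and $Y_k\Rightarrow Y$. Then $\mathbb E\lceil t-Y\rceil\le\delta$ and $t\le g(\delta)$.*

*Proof.* The failure probability is $\sum_j\pi(j)\,\mathbb P(j+Y_j<k+t_n)$. Subtracting $\mathbb P(N<k)$ and dividing by $\pi(k)$, validity becomes
$$\delta_n\ge\sum_{i=0}^{n-k}\frac{\pi(k+i)}{\pi(k)}\mathbb P(Y_{k+i}<t_n-i)-\sum_{i=1}^{k}\frac{\pi(k-i)}{\pi(k)}\mathbb P(Y_{k-i}\ge t_n+i). \tag{4}$$
By Chebyshev's inequality, the $i$-th term of the second sum is at most $\|u\|^2/i^2$. By (3), $Y_{k\pm i}\Rightarrow Y$ for each fixed $i$. We apply the portmanteau theorem to each term, Fatou's lemma to the first sum, and its dominated reverse form to the second. This gives
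$$\delta\ge\sum_{i\ge0}\mathbb P(Y<t-i)-\sum_{i\ge1}\mathbb P(Y\ge t+i)=\mathbb E\lceil t-Y\rceil.$$

Second moments are bounded, so $\mathbb EY=0$ and $t\le\delta$. If $p=a/b$, let $Y^{(1)},\dots,Y^{(b)}$ be the variables of Lemma 3. Then $\sum_i\lceil t-Y^{(i)}\rceil\ge\lceil bt\rceil$ almost surely. Hence $\lceil bt\rceil\le b\delta$, which gives $bt\le\lfloor b\delta\rfloor$. ∎

### 2.3 Can a small dispersion replace a whole machine?

Lemma 4 does not rule out $t_n\to1$ with $\|u\|\to0$, provided that $\delta_n\to1$. Since $1-\delta_n$ may be extremely small, we need an inequality with no error term to exclude this case. We use the standard method of deriving tail bounds from regularly growing moments (see [11]).

**Lemma 5.** *Let $0<\beta\le1/4$, $\eta=\beta^3/8000$, $n\ge8$ and $\beta n\le h\le(1-\beta)n$. If $u$ has zero sum and $\|u\|\le\eta$, then*
$$\sum_{i\ge0}\max_j\mathbb P\big(Y_j\ge i+\tfrac12\big)\le\mathbb P(Y_h\le-\eta).$$

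*Proof.* Assume $u\ne0$, and write $\|\cdot\|_r$ for the $L^r$ norm, with $r\ge2$. Since $Y_{n-j}$ has the law of $-Y_j$, we may define
$$M_r=\max_j\|Y_j^+\|_r=\max_j\|Y_j^-\|_r.$$
We have $\mathbb E(Y_h\mid S_j)=\frac{n-h}{n-j}Y_j$ for $j\le h$, and $\mathbb E(Y_h\mid S_j)=\frac hjY_j$ for $j\ge h$. Both coefficients are at least $\beta$. By Jensen's inequality,
$$\|Y_h^+\|_r\ge\beta M_r,\qquad \|Y_h^-\|_r\ge\beta M_r. \tag{5}$$

Let $J\sim\mathrm{Bin}(n,1/2)$ be independent of the order. Then $R=Y_J$ has the law of $\frac12\sum_i\pm u_i$ with independent uniform signs. Also $\mathbb P(n/4\le J\le3n/4)\ge1/2$. By the symmetry of $R$, and by (5) with $1/4$ in place of $\beta$,
$$M_r/4\le\|R\|_r\le\sqrt2\,M_r.$$
Bonami's inequality [6] states that $\|R\|_{2r}\le\sqrt{(2r-1)/(r-1)}\,\|R\|_r$. Hence $M_{2r}\le4\sqrt6\,M_r\le10M_r$. The Paley–Zygmund inequality, applied to $(Y_h^-)^r$, now gives
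$$\mathbb P(Y_h\le-\beta M_r/2)\ge(1-2^{-r})^2\Big(\frac{\beta M_r}{M_{2r}}\Big)^{2r}\ge\frac12\Big(\frac{\beta^2}{100}\Big)^r. \tag{6}$$

If $M_r<2\eta/\beta$ for all $r\in\{2,4,8,\dots\}$, then every $Y_j$ is at most $2\eta/\beta<1/2$, and there is nothing to prove. Otherwise, take the least such $r$ with $M_r\ge2\eta/\beta$. Since $M_2\le\eta$, we have $r\ge4$ and $M_r\le10M_{r/2}\le20\eta/\beta$. By Markov's inequality, the sum in the statement is at most
$$\Big(\frac{40\eta}\beta\Big)^r\sum_{i\ge0}(2i+1)^{-r}\le2\Big(\frac{\beta^2}{200}\Big)^r\le\frac12\Big(\frac{\beta^2}{100}\Big)^r.$$
We conclude by (6), as $\beta M_r/2\ge\eta$. ∎

### 2.4 How much slack does heterogeneity need?

**Lemma 6.** *Let $n\to\infty$ along a sequence. For each term, let $v\in\mathbb R^n$ have zero sum and let $S$ be a uniform $h$-subset, where $h/n\to\rho\in(0,1)$. Put $\ell=\liminf\mathbb P(v(S)\ge0)$. Then $\ell>0$. If $\rho=a/b$ in lowest terms, then moreover:*

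1. *$\ell\ge(b-1)/b^2$;*
2. *$\ell\ge1/b$ if $b\ge4$;*
3. *$\ell\ge7/27$ if $b=3$;*
4. *$\ell\ge8/27$ if $\rho=1/3$ and $n-3h\to+\infty$.*

*Proof.* The sequence is arbitrary, so each numbered bound, once proved, holds up to $o(1)$ uniformly in $v$.

**The limit law.** Pass to a subsequence that realizes $\ell$. We may assume that $\|v\|=1$, that $|v_1|\ge|v_2|\ge\cdots$, and that $v_j\to w_j$ for every $j$.

Following Hájek [10], replace the sample size $h$ by an independent $\mathrm{Bin}(n,\rho)$ variable. By (3), this changes the sum by $o(1)$ in $L^2$. The new sum has the law of $\sum_j v_j(B_j-\rho)$, with independent Bernoulli($\rho$) variables $B_j$. Choose $L_n\to\infty$ so slowly that $\sum_{j\le L_n}(v_j-w_j)^2\to0$. The later coefficients are at most $L_n^{-1/2}$ in absolute value, so Lindeberg's theorem gives
$$v(S)\Rightarrow W=\sum_jw_j(B_j-\rho)+G.$$
Here $G$ is an independent centred normal variable of variance $\rho(1-\rho)(1-\sum_j w_j^2)$. Since $W$ is centred with positive variance, $\ell\ge\mathbb P(W>0)>0$.

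Now let $\rho=a/b$. If $G\ne0$, then $W$ has no atom. The same holds if infinitely many $w_j$ are nonzero: by Lévy's theorem, a convergent sum of independent discrete variables has no atom when the product of their largest point masses is zero. In both cases Lemma 3 gives $\mathbb P(W>0)=\mathbb P(W\ge0)\ge1/b$, which implies all four bounds.

We may therefore assume that $G=0$ and that exactly $w_1,\dots,w_L$ are nonzero. Call these the *items*, write $[L]=\{1,\dots,L\}$, and put $U=\sum_j w_j$. Since $\sum_{j>L}v_j^2\to0$, we have $v(S)=w(S\cap[L])-\rho U+o(1)$ in probability. Thus the patterns $S\cap[L]$ with $W>0$ contribute $\mathbb P(W>0)$ to $\ell$, and any contribution from patterns with $W=0$ is additional. Replacing $(h,v)$ by $(n-h,-v)$ if necessary, we assume $\rho\le1/2$.

**Colouring.** Give each item an independent uniform set of $a$ colours out of $b$. Let $W_i$ be the total weight of the items carrying colour $i$, minus $\rho U$. Each $W_i$ has the law of $W$, and $\sum_iW_i=0$. Let $T$ be the event that all $W_i$ vanish, which we call a tie. Let $Q$ be the event that at least two of them are positive. Then
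$$b\,\mathbb P(W>0)\ge1-\mathbb P(T)+\mathbb P(Q). \tag{7}$$

Given the other items, at most one colour set of the first item produces a tie. Hence $\mathbb P(T)\le1/b$, which proves bound 1.

If $a\ge2$, replacing two colours of that set by two colours outside it produces $Q$. Then $\mathbb P(Q)\ge\mathbb P(T)$ and $\ell\ge1/b$.

There remains the case $a=1$, $b\ge3$. Consider two items of the same sign, and fix the colours of all the others. Every colouring of these two that produces a tie uses the same set of at most two colours, so there are at most two such colourings. In particular,
$$\mathbb P(T)\le2/b^2\quad\text{whenever two items have the same sign.} \tag{8}$$

**Case $U>0$.** We may assume $\mathbb P(T)>0$. In a tie every colour has a positive item, so we can pick two positive items. Fix the other colours, and suppose that a tie is possible. Giving the two items distinct colours outside those they use in the tie produces $Q$. This can be done in at least $(b-2)(b-3)$ ways. For $b\ge4$ we get $\mathbb P(Q)\ge\mathbb P(T)$, and so $\ell\ge1/b$. For $b=3$, (7) and (8) give $\ell\ge7/27$.

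**Case $U\le0$.** Let $T_1$ be the event of a tie in which the negative items do not all have the same colour. In such a colouring, let $i$ be the colour of the first negative item. Consider also the first negative item whose colour $i'$ differs from $i$. Recolour both items outside $\{i,i'\}$, which can be done in $(b-2)^2$ ways. Afterwards, exactly $W_i$ and $W_{i'}$ are positive.

The original colouring can be recovered once we know which positive colour is $i$. Indeed, the second recoloured item is the first negative item, after the initial one, whose colour is not $i$. Therefore $\mathbb P(Q)\ge\frac12(b-2)^2\,\mathbb P(T_1)$.

On $T\setminus T_1$, a colour without negative items has total weight $U/b\le0$. So $U=0$ and all items share one colour, an event of probability $b^{1-L}$. By (7) and (8),
$$\mathbb P(W>0)+\mathbf 1_{\{U=0\}}b^{-L}\ge\begin{cases}1/b,&b\ge4,\\ 8/27,&b=3.\end{cases}$$

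If $U=0$, then $L\ge2$, and we recover the term $b^{-L}$ from the patterns $[L]$ and $\emptyset$, on which $W=0$. Let $P_{\rm in}$ and $P_{\rm out}$ be the conditional probabilities of $v(S)\ge0$ given these two patterns.

As in [15], we sample in the complement of a negative set. Draw $S$ uniformly among the $h$-sets containing $[L]$, and then a uniform $h$-subset $S'$ of its complement. Then $S'$ is uniform among the $h$-sets avoiding $[L]$. If $v(S)<0$, the complement has positive sum. We centre $v$ on this complement and apply bound 1 at rate $1/(b-1)$, obtaining
$$P_{\rm out}\ge(1-P_{\rm in})(b-1)^{-2}-o(1).$$
The two patterns thus contribute $b^{-L}\big(P_{\rm in}+(b-1)^LP_{\rm out}\big)+o(1)\ge b^{-L}-o(1)$. This completes the proof of bounds 2 and 3, and of bound 4 when $U\le0$.

**Bound 4 when $U>0$.** For large $n$, we have $U_n:=v([L])>0$ and $3h\le n-L$. Let $\mathcal I$ be the family of patterns $I\subseteq[L]$ with $w(I)=U/3$ and $v(I)\ge U_n/3$. Along a subsequence, $\mathcal I$ does not depend on $n$. Let $\nu$ be the probability that the first colour class belongs to $\mathcal I$. This is also the limit of $\mathbb P(S\cap[L]\in\mathcal I)$.

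In a tie, some colour class belongs to $\mathcal I$. Given one such class, the remaining items form a nonempty set, and they balance the other two colours with probability at most $1/2$. Hence $\mathbb P(T)\le3\nu/2$.

For $j>L$, put $\tilde v_j=v_j+U_n/(n-L)$, so that $\tilde v$ has zero sum. If $S\cap[L]=I\in\mathcal I$, then
$$v(S)=v(I)-\frac{h-|I|}{n-L}U_n+\tilde v(S\setminus[L])\ge\tilde v(S\setminus[L]).$$
By bound 3, the last sum is nonnegative with probability at least $7/27-o(1)$. A tie requires two positive items, so $\mathbb P(T)\le2/9$ by (8). We conclude that
$$\ell\ge\frac{1-\mathbb P(T)}3+\frac7{27}\cdot\frac23\,\mathbb P(T)\ge\frac{217}{729}>\frac8{27}.\qquad∎$$

## 3 Fractional Min-Energy

### 3.1 The number of machines

We now let $D\to\infty$ and leave $n$ free. Put
$$\mu=\frac{\alpha-1}2,\qquad x^\circ=\zeta+\frac\zeta{2\mu},\qquad\theta=\zeta\sqrt D+\frac{\zeta x^\circ}2-c.$$
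We describe $n$ by the number $x_n$ such that $pn=D+(x^\circ+x_n)\sqrt D$. We describe the energy by the reduced cost
$$C(n,\kappa)=\frac p\alpha H(n,\kappa)-\Big(D+\zeta\sqrt D+\frac{\zeta^2}2-c\Big).$$
Let $C^{\rm hom}$ be the least reduced cost of a valid homogeneous allocation.

**Lemma 7.** *If $x_n$ and $\kappa-k_n$ stay bounded as $D\to\infty$, then*
$$pn-\gamma_n=\theta+\tfrac\zeta2x_n+o(1), \tag{9}$$
$$C(n,\kappa)=\delta_n-(\kappa-k_n)+\tfrac\zeta2x_n+\mu x_n^2+o(1). \tag{10}$$
*Both $x_n$ and $\kappa-k_n$ are bounded for optimal allocations and for best homogeneous allocations.*

*Proof.* Equation (9) follows from (1) by expanding $\sqrt{pn}$.

Put $f(r)=r^\alpha-\alpha r+\alpha-1$, $d=pn-\kappa$ and $y=(\kappa-D)/\sqrt D$. We have the identity
$$\frac p\alpha H(n,\kappa)=D+\frac{Dd}\kappa+\frac{pn}\alpha f(D/\kappa). \tag{11}$$
Under the assumptions, $d=\zeta\sqrt D+O(1)$ and $y=x_n+\zeta/(2\mu)+o(1)$. The right-hand side of (11) is therefore
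$$D+d-\zeta y+\mu y^2+o(1)=D+d+\mu x_n^2-\frac{\zeta^2}{4\mu}+o(1).$$
Writing $d=(pn-\gamma_n)+\delta_n-(\kappa-k_n)$ and using (9) gives (10).

Now consider an optimal allocation or a best homogeneous one. By comparison with a homogeneous allocation having $x_n\to0$, it satisfies $\frac p\alpha H\le D+\zeta\sqrt D+O(1)$. Its static energy gives $n=O(D)$. Validity forces $\sum_j A_j\ge D$, so its dynamic energy is at least $D^\alpha n^{1-\alpha}$. Hence $n=\Theta(D)$.

By Lemma 2, $\kappa-k_n$ is bounded, and so $d=\zeta\sqrt\kappa+O(1)$. It follows that $Dd/\kappa=\zeta\sqrt D+O(1+|y|)$. Bernoulli's inequality gives $f(r)\ge\frac\alpha2(r-1)^2$, so the last term of (11) is at least a positive constant times $y^2$. Thus $y^2=O(1+|y|)$, and $y$ and $x_n$ are bounded. ∎

### 3.2 Upper bound – *Homogeneous*

Changing the number of machines recovers the amount $g(\delta)$ that appears in Lemma 4.

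**Lemma 8.** *Let $D\to\infty$ along a sequence, and choose $n=n(D)$ with $x_n\to x$ and $\delta_n\to\delta$. Then*
$$\limsup C^{\rm hom}\le\delta-g(\delta)+\tfrac\zeta2x+\mu x^2.$$

*Proof.* Fix $\eta\in(0,1)$. We switch off a suitable number $i$ of machines. Recall that $\delta_{n-i}$ is the fractional part of $\gamma_{n-i}$.

If $p$ is irrational, fix $i$ such that the fractional part of $\delta-pi$ lies in $(0,\eta)$. By (9), $\gamma_{n-i}=\gamma_n-pi+o(1)$. Hence $\limsup\delta_{n-i}\le\eta$, while $x_{n-i}\to x$.

If $p=a/b$, choose $i=\eta\sqrt D/p+O(1)$ with $pi\equiv g(\delta)\pmod 1$. Then $x_{n-i}\to x-\eta$, and by (9),
$$\gamma_{n-i}\equiv\delta-g(\delta)+\zeta\eta/2+o(1)\pmod1.$$
The right-hand side is eventually positive, so it bounds $\delta_{n-i}$ from above.

In both cases, apply (10) to $n-i$ machines and let $\eta\to0$. ∎

### 3.3 Comparison

**Proposition 9.** *Suppose that heterogeneous optimal allocations exist along a sequence $D\to\infty$. Then along a subsequence, $\kappa-k_n\to0$ and $\delta_n\to\delta$, where*
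$$g(\delta)=0\qquad\text{and}\qquad\delta\ge\limsup\mathbb P(Y_k\le0).$$

*Proof.* By Lemmas 2 and 7, we may assume that $x_n\to x$, $\delta_n\to\delta$, $t_n\to t$, $\|u\|\to\omega$ and $Y_k\Rightarrow Y$. Optimality gives $C(n,\kappa)\le C^{\rm hom}$. By (10) and Lemma 8, $\liminf(\kappa-k_n)\ge g(\delta)$. Together with (2) and Lemma 4, this yields
$$g(\delta)\le t-\tfrac p2\omega^2\le t\le g(\delta).$$
Hence $\omega=0$, $Y=0$ and $t=g(\delta)$. Lemma 4 now also gives $\lceil t\rceil\le\delta$.

Suppose that $t>0$. Then $\delta=1$ and $t=g(1)=1$. Apply Lemma 5 with $h=k+1$ and $\beta=\min(p,q)/2$. For large $n$, we have $\|u\|\le\eta$ and $t_n>1-\eta>1/2$. Since $\pi$ is nondecreasing up to $k+1$, the failure probability minus $\mathbb P(N\le k)$ is at least
$$\pi(k+1)\Big(\mathbb P(Y_{k+1}\le-\eta)-\sum_{i=0}^k\mathbb P\big(Y_{k-i}\ge i+\tfrac12\big)\Big)\ge0.$$
But $\mathbb P(N\le k)>\mathrm{Rel}$ by the definition of $k$, which contradicts validity.

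Hence $t=g(\delta)=0$, and $\kappa-k_n\to0$ by (2). The allocation is heterogeneous, so $t_n>0$. Keeping only the term $i=0$ of the first sum in (4), we obtain $\delta_n\ge\mathbb P(Y_k\le0)-2\|u\|^2$. The last claim follows. ∎

*Proof of Theorem 1.* Suppose that the theorem fails. Apply Proposition 9, and then Lemma 6 with $v=-u$, $h=k$ and $\rho=p$.

If $p$ is irrational, $g(\delta)=0$ means $\delta=0$, whereas Lemma 6 gives $\delta>0$. If $p$ is rational, its denominator satisfies $b\ge4$. Then $g(\delta)=0$ means $\delta<1/b$, whereas Lemma 6 gives $\delta\ge1/b$. Both cases are contradictory. ∎

## 4 The Three Exceptional Failure Probabilities

### 4.1 The slack of the best homogeneous allocation

Let $p=a/b$ in lowest terms. Define the *phase* $\varphi(D)\in[0,1/b)$ by $\theta+\varphi(D)\in\frac1b\mathbb Z$, and put
$$K=\frac\zeta{\sqrt{2(\alpha-1)}},\qquad\varphi^*=\frac1b-\frac K{\sqrt b},\qquad V(\varphi)=\min_{e\in\varphi+\frac1b\mathbb Z}\Big(e+\frac{\min(e,0)^2}{K^2}\Big).$$

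**Lemma 10.** *Let $D\to\infty$ along a sequence on which $\varphi(D)$ converges modulo $1/b$ to $\varphi\in[0,1/b)$. Then $C^{\rm hom}\to V(\varphi)$.*

*Suppose moreover that $x_n$ is bounded, $C(n,k_n)\le C^{\rm hom}+o(1)$ and $\delta_n\to\delta$. Then $\delta\in\{0,\varphi\}$. More precisely, $\delta=\varphi$ if $\varphi<\varphi^*$, and $\delta=0$ if $\varphi>\varphi^*$.*

*Proof.* The number $e_n=pn-k_n-\theta$ belongs to $\varphi(D)+\frac1b\mathbb Z$. For bounded $x_n$, (9) and (10) give
$$\delta_n=e_n-\tfrac\zeta2x_n+o(1),\qquad C(n,k_n)=e_n+\mu x_n^2+o(1).$$
Thus every limit point of $(e_n,x_n)$ is feasible for the problem
$$\text{minimize }e+\mu x^2\quad\text{subject to }e\in\varphi+\tfrac1b\mathbb Z,\quad e\ge\tfrac\zeta2x. \tag{12}$$

Conversely, let $(e,x)$ be feasible with $e>\zeta x/2$. By choosing the residue of $n$ modulo $b$, we find integers $n$ and $k'$ with $x_n\to x$ and $pn-k'-\theta\to e$. By (9), $k'<\gamma_n$ eventually, so $k'\le k_n$ and $e_n\le e+o(1)$. Points with $e=\zeta x/2$ are limits of such points. With Lemma 7, it follows that $C^{\rm hom}$ converges to the value of (12). Under the additional assumptions, it also follows that $\delta=e-\zeta x/2$ for some minimizer $(e,x)$.

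We now solve (12). Among points with $e\ge0$, the only minimizer is $(\varphi,0)$, which has value $\varphi$ and slack $\varphi$. For $e=\varphi-y$ with $y\in\{1/b,2/b,\dots\}$, the best choice is $x=2e/\zeta$, which has value $e+e^2/K^2$ and slack $0$. So the value of (12) is $V(\varphi)$, and $\delta\in\{0,\varphi\}$.

The difference $e+e^2/K^2-\varphi$ has the sign of $y-K\sqrt y-\varphi$. If $\varphi>\varphi^*$, it is negative for $y=1/b$, so $\delta=0$. If $\varphi<\varphi^*$, then $K<1/\sqrt b$, and $y-K\sqrt y$ increases for $y\ge1/b$. The difference is then positive for every $y$, so $\delta=\varphi$. ∎

### 4.2 Proof of Theorem 2

Put $\psi=\mathbb P(\mathrm{Bin}(b,p)<a)$. The three cases are as follows.

| Fail | $p=a/b$ | $\psi$ | Matching bound in Lemma 6 |
|---|---|---|---|
| $1/3$ | $2/3$ | $7/27$ | 3 |
| $1/2$ | $1/2$ | $1/4$ | 1 |
| $2/3$ | $1/3$ | $8/27$ | 4 |

In the last row, bound 4 applies because $n-3k_n\to+\infty$ by (1). In each case, direct substitution gives $\Delta=b(\varphi^*-\psi)$. Consider a sequence $D\to\infty$ with limiting phase $\varphi$.

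*Suppose that heterogeneous optimal allocations exist along the sequence.* By Proposition 9 and Lemma 6, along a subsequence we have $\kappa-k_n\to0$ and $\delta_n\to\delta\ge\psi$. By (10),
$$C(n,k_n)=C(n,\kappa)+o(1)\le C^{\rm hom}+o(1).$$
Since $\delta>0$, Lemma 10 gives $\psi\le\varphi\le\varphi^*$. This is impossible if $\Delta<0$. Every sequence of phases has a convergent subsequence, so the first assertion follows.

*Suppose instead that $\psi<\varphi<\varphi^*$.* By Lemmas 7 and 10, the slack of a best homogeneous allocation tends to $\varphi>\psi$. By Lemma 1, this allocation is eventually beaten, so no homogeneous allocation is optimal.

By compactness, two statements follow for every $\eta>0$ and all large $D$:

- If some optimum is heterogeneous, then $\varphi(D)$ is within $\eta$ of $[\psi,\varphi^*]$, modulo $1/b$.
- If $\varphi(D)\in[\psi+\eta,\varphi^*-\eta]$, then every optimum is heterogeneous.

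Finally, $\theta$ is a positive multiple of $\sqrt{\mathrm{Dem}}$ plus a constant. By Fejér's theorem [12], the phase is equidistributed in $[0,1/b)$ as $\mathrm{Dem}$ runs through the integers. Letting $\eta\to0$, both sets of demands have density $b(\varphi^*-\psi)=\Delta$. ∎

## 5 Algorithm and Cost of Reliability

For $n=1,2,\dots$, compute $k_n$ from the binomial distribution and, if $k_n\ge1$, evaluate $H(n,k_n)$. Stop when the static energy alone exceeds the best value found. This examines $O(\mathrm{Dem})$ values of $n$ and never evaluates the reliability of a heterogeneous allocation. Under the assumptions of Theorem 1, or of Theorem 2 with $\Delta<0$, it returns an exact optimum for all large demands.

The value of the optimum can be given for every failure probability.

**Corollary 11.** *As $\mathrm{Dem}\to\infty$, the optimal energy in the original units is*
$$\frac{\alpha\lambda^\alpha}p\Big(D+\zeta\sqrt D+\frac{\zeta^2}2-c+V^*\Big)+o(1),$$
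*where $V^*=-\zeta^2/(8(\alpha-1))$ if $p$ is irrational, and $V^*=V(\varphi(D))$ if $p$ is rational.*

*Proof.* By Proposition 9 and (10), the optimal reduced cost is $C^{\rm hom}+o(1)$. For rational $p$, apply Lemma 10 and the continuity of $V$ modulo $1/b$.

For irrational $p$, Lemma 7 bounds $\liminf C^{\rm hom}$ from below by $\min_x(\zeta x/2+\mu x^2)=-\zeta^2/(8(\alpha-1))$. Lemma 8, applied at the minimizing $x$ along subsequences on which $\delta_n$ converges, gives the matching upper bound. ∎

## 6 Conclusion and Open Problems

We have considered fractional Min-Energy on identical machines, with $\alpha\ge2$, a fixed $\mathrm{Rel}<1/2$ and large demands. Unequal loads often help on a given set of machines. Once the number of machines is free, they can help only for three failure probabilities, and then only under a loose reliability requirement.

Several questions remain. First, our proofs use compactness, and an explicit bound on the demand beyond which Theorem 1 holds would be useful. Second, we have not identified the heterogeneous optima of Theorem 2, nor decided whether there are infinitely many when $\Delta=0$. Finally, the method does not cover integral loads, or a value of $\mathrm{Rel}$ that decreases with the demand.
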